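# A STEP SIZE CEILING FOR STATIONARY ISHIKAWA FORWARD-BACKWARD ALGORITHMS OF ARBITRARY DEPTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ishikawa step in the projective double inertial forward-backward algorithm can be nested any number of times. We ask whether enough layers make every step size $\gamma$ usable when the forward operator is $\beta$-cocoercive. With summable inertial terms, suitable layers give weak convergence for $\gamma\le 5.4\beta$, beyond the limit $4\beta$ of relaxed forward-backward splitting. For affine problems they reach any prescribed ratio $\gamma/\beta$. For nonlinear problems the answer is negative: there is an absolute constant $S$ such that, for $\gamma>S\beta$, no choice of depth, constant real weights and two constant inertial parameters solves every solvable problem in $\mathbb R^6$. The proof rests on a rigidity theorem. If a scheme with constant parameters solves all these problems for $\gamma=s\beta$, where $s>2$, then the product of its first $l$ inner weights is $O(c^{-l})$ for every $1<c<s-1$, uniformly in the scheme.

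**Keywords.** Variational inclusion problem, multistep Ishikawa iteration, inertial method, step size, spurious fixed point.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 47J26, 30B10.

## 1. Introduction and Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $\mathbb G:\mathcal H\to2^{\mathcal H}$ is maximal monotone, and $\mathbb F:\mathcal H\to\mathcal H$ is $\beta$-cocoercive, that is, $\langle \mathbb Fx-\mathbb Fy,x-y\rangle\ge\beta\|\mathbb Fx-\mathbb Fy\|^2$ with $\beta>0$. The variational inclusion problem asks for $f\in\mathcal H$ with
$$0\in(\mathbb F+\mathbb G)f.\tag{1.1}$$
For every $\gamma>0$, its solutions are the fixed points of the forward-backward map
$$J=J_\gamma:=(I+\gamma\mathbb G)^{-1}(I-\gamma\mathbb F).$$

The classical theory takes $\gamma<2\beta$, so that $J$ is averaged [3]. Giselsson [7], Giselsson and Moursi [8], and Bartz, Dao and Phan [2] showed that the relaxed iteration
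$$f^{k+1}=(1-\lambda)f^k+\lambda Jf^k\tag{1.2}$$
converges weakly for $\gamma<4\beta$ if $\lambda>0$ is small enough. We know of no larger published range for a Mann or Ishikawa iteration of $J$ under these assumptions.

Cholamjiak [4] combined Ishikawa's iteration [13] with two inertial terms and the projection onto a closed convex set $\mathcal P$. In our notation, with $J^k=J_{\gamma^k}$, the method is
$$\begin{cases}g^k=(1-\alpha^k)f^k+\alpha^kJ^kf^k,\\ h^{k+1}=(1-\lambda^k)f^k+\lambda^kJ^kg^k,\\ f^{k+1}=P_{\mathcal P}\big(h^{k+1}+\theta^k(h^{k+1}-h^k)+\delta^k(h^k-h^{k-1})\big).\end{cases}\tag{1.3}$$
Weak convergence was proved for steps in a compact subinterval of $(0,2\beta)$ and summable inertial terms.

In that range the layer $g^k$ is not needed for convergence. Ishikawa introduced it for maps that are not nonexpansive, and $J$ can be such a map once $\gamma>2\beta$. The layer can also be nested repeatedly, as in the schemes of Noor [15] and of Rhoades and Şoltuz [17]. This suggests the following question.

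*Can every step size be made to work in (1.3) by nesting enough Ishikawa layers?*

The answer is yes for affine problems and, for constant parameters, no in general.

- With summable inertial terms, suitable layers give weak convergence for all $\gamma\le5.4\beta$ (Theorem 2.3). For affine problems, any ratio $\gamma/\beta$ can be reached with weights in $(0,1)$ (Theorem 2.4).
- Suppose a scheme with constant parameters solves every solvable problem in $\mathbb R^6$ for $\gamma=s\beta>2\beta$. Then the products of its inner weights decay geometrically, uniformly in the depth (Theorem 3.4). The limiting rate $1/(s-1)$ is sharp for $2<s<3+\sqrt5$.
- For schemes with constant parameters and a bounded number of inertial terms, the usable ratios $\gamma/\beta$ are bounded independently of the depth and of all parameters (Theorem 3.5).

In view of Theorem 2.4, linear stability analysis alone cannot prove the last statement. We show that a scheme that is linearly stable, but gives too much weight to its deep layers, has a fixed point that is not a solution for some smooth, nearly affine problem.

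Several ingredients have a history. Spurious fixed points are familiar for Runge–Kutta methods [9]. We select the layer at which to perturb by the comparison-sequence device of Wiman–Valiron theory [11]. Theorem 2.3 uses the idea of approximating the resolvent of a cohypomonotone operator [1, 5]; see [6] for related multi-step extragradient methods.

We first fix notation and collect the lemmas that we need.

**Definition 1.1.** For $s\ge2$, let $\mathcal J_s$ be the class of all forward-backward maps with $\gamma\le s\beta$. Since $\beta$ may be decreased, requiring $\gamma=s\beta$ gives the same class. Put
$$\sigma=\frac s4-1,\qquad \ell_s(w)=\frac s2-\Big(\frac s2-1\Big)\operatorname{Re}w,\qquad \Omega_s=\{\rho w:\ |w|=1,\ 0\le\rho\le\ell_s(w)\}\subset\mathbb C.$$

The set $\Omega_s$ is bounded by a limaçon through $1$ and $1-s$. Its interior contains the open unit disc and increases to $\mathbb C\setminus[1,\infty)$ as $s\to\infty$. The corresponding curve for compositions of averaged maps appears in [12].

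**Lemma 1.2.** [14] *If $0<\gamma\le\bar\gamma$, then $\|f-J_\gamma f\|\le2\|f-J_{\bar\gamma}f\|$ for all $f\in\mathcal H$.*

**Lemma 1.3.** *Let $J\in\mathcal J_s$, $R=I-J$, $h=x-y$ and $j=Jx-Jy$. Then*
$$\|j\|^2+\Big(\frac s2-1\Big)\langle j,h\rangle\le\frac s2\|j\|\|h\|.\tag{1.4}$$
*In particular, $J$ is $(s-1)$-Lipschitz and*
$$\langle Rx-Ry,x-y\rangle\ge-\sigma\|Rx-Ry\|^2.\tag{1.5}$$

*Proof.* Let $b=\gamma(\mathbb Fx-\mathbb Fy)$. Cocoercivity gives $\|b-\frac s2h\|\le\frac s2\|h\|$, and firm nonexpansiveness of the resolvent gives $\|j\|^2\le\langle j,h-b\rangle$. These imply (1.4) and the Lipschitz bound. By (1.4),
$$\|j\|^2-\langle j,h\rangle\le\tfrac s2\big(\|j\|\|h\|-\langle j,h\rangle\big)\le\tfrac s4\|h-j\|^2,$$
which is (1.5). □

**Lemma 1.4.** (Lindelöf; see [10, Theorem 32]) *As $\nu\downarrow0$, the entire functions $1+\sum_{l\ge1}l^{-\nu l}z^l$ converge to $1/(1-z)$ uniformly on compact subsets of $\mathbb C\setminus[1,\infty)$.*

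The next two estimates are of a standard type, and we include their proofs.

**Lemma 1.5.** *Let $W$ be a polynomial with $|W|\le U$ on the unit circle, where $U\ge1$. Suppose its coefficient of $w^k$ has modulus at least $u>0$. For $x>0$, the subset of the circle on which $|W|<e^{-x}$ has normalized length at most $3\log(2^kU/u)/x$.*

*Proof.* By Cauchy's estimate, $|W(w_0)|\ge2^{-k}u$ for some $|w_0|=1/2$. The function $\log(U/|W|)$ is nonnegative and superharmonic in the disc, and the Poisson kernel at $w_0$ is at least $1/3$. Hence the mean of this function on the circle is at most $3\log(2^kU/u)$. Apply Markov's inequality. □

**Lemma 1.6.** *If $\varphi$ is a rational function of degree at most $d$ with no pole in the closed unit disc, then $|\varphi(1)-\varphi(0)|\le4d\max_{|\zeta|=1}|\operatorname{Im}\varphi(\zeta)|$.*

*Proof.* Write $\varphi=\sum c_n\zeta^n$. By Kronecker's theorem [16], the Hankel matrices $(c_{i+j+1})_{i,j\ge0}$ and $(c_{i+j+2})_{i,j\ge0}$ have rank at most $d$. Their entries are Fourier coefficients of $\varphi-\bar\varphi$, so their norms on $\ell^2$ are at most $2\max|\operatorname{Im}\varphi|$. Their traces add up to $\varphi(1)-\varphi(0)$, and a trace is bounded by rank times norm. □

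## 2. Weak Convergence Results

In this section $\mathcal P\subset\mathcal H$ is closed and convex, and $\Psi:=(\mathbb F+\mathbb G)^{-1}(0)\cap\mathcal P$ is nonempty.

**Algorithm 2.1.** *Projective inertial nested Ishikawa forward-backward algorithm*

**Initialization:** Fix a depth $m\ge0$, inner weights $a_1,\dots,a_m\in\mathbb R$, and a number $r\ge0$ of inertial terms. Choose steps $\gamma^k>0$, real parameters $\lambda^k,\theta_1^k,\dots,\theta_r^k$, and points $f^0,h^0,\dots,h^{1-r}\in\mathcal H$.

**Iterative Steps:** For $k=0,1,\dots$, with $J^k=J_{\gamma^k}$:

**Step 1:** Put $g_m=f^k$ and
$$g_{l-1}=(1-a_l)f^k+a_lJ^kg_l,\qquad l=m,\dots,1.$$

**Step 2:** Put
$$h^{k+1}=(1-\lambda^k)f^k+\lambda^kJ^kg_0.$$

**Step 3:** Put
$$f^{k+1}=P_{\mathcal P}\Big(h^{k+1}+\sum_{i=1}^r\theta_i^k(h^{k+2-i}-h^{k+1-i})\Big).$$

For $m=1$ and $r=2$ this is (1.3) with $\alpha^k=a_1$. Define
$$p_0=1,\qquad p_l=a_1\cdots a_l,\qquad q(z)=\sum_{l=0}^mp_lz^l.$$
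Dropping the index $k$, Step 2 reads $h=f-\lambda d$ with $d=f-Jg_0$. With $R=I-J$ we have $f-Jg_{l-1}=Rg_{l-1}+a_l(f-Jg_l)$. If $J$ is linear, we also have $f-Jg_{l-1}=Rf+a_lJ(f-Jg_l)$. Therefore
$$d=\sum_{l=0}^mp_lRg_l,\qquad\text{and}\qquad d=(I-J)q(J)f\ \text{ if $J$ is linear}.\tag{2.1}$$

Given $s$ and $\bar\lambda$, we use the control conditions
$$0<\inf_k\gamma^k\le\sup_k\gamma^k\le s\beta,\qquad0<\inf_k\lambda^k\le\sup_k\lambda^k\le\bar\lambda,\qquad\sum_ke_k<\infty,\tag{2.2}$$
where $e_k=\sum_{i=1}^r|\theta_i^k|\|h^{k+2-i}-h^{k+1-i}\|$. The last condition is the one used in [4].

**Lemma 2.2.** *Assume (2.2). Suppose there is $\kappa>0$ such that, at every iteration and for every $f^*\in\Psi$,*
$$2\langle f-f^*,d\rangle-\bar\lambda\|d\|^2\ge\kappa\|f-Jf\|^2.\tag{2.3}$$
*Then $\{f^k\}$ converges weakly to a point of $\Psi$.*

*Proof.* We have
$$\|h^{k+1}-f^*\|^2\le\|f^k-f^*\|^2-\kappa\lambda^k\|f^k-J^kf^k\|^2,\qquad\|f^{k+1}-f^*\|\le\|h^{k+1}-f^*\|+e_k.$$
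Thus $\|f^k-f^*\|$ and $\|h^{k+1}-f^*\|$ have a common finite limit, and $f^k-J^kf^k\to0$. By Lemma 1.2, $f^k-J_\gamma f^k\to0$ for $\gamma=\min\{\beta,\inf_k\gamma^k\}$. This $J_\gamma$ is nonexpansive and $\mathcal P$ is weakly closed, so the demiclosedness principle [3] places every weak cluster point in $\Psi$. Opial's lemma [3] finishes the proof. □

**Theorem 2.3.** *Take either of the following sets of parameters:*

(i) *$2<s<3+\sqrt5$, all $a_l$ equal to a number $a$ with $\max\{0,1-4/s\}<a<1/(s-1)$, and $0<\bar\lambda<2-(1-a)s/2$;*

(ii) *$s=5.4$, $a_1=44/129$, $a_l=a=29/129$ for $l\ge2$, and $\bar\lambda=0.01$.*

*There is $m_0$, depending only on these parameters, such that for $m\ge m_0$ and under (2.2), the sequence $\{f^k\}$ of Algorithm 2.1 converges weakly to a point of $\Psi$.*

*Proof.* The interval for $a$ in (i) is nonempty because $s^2-6s+4<0$. In both cases $\varrho:=a(s-1)<1$, so $g\mapsto(1-a)f+aJg$ is a $\varrho$-contraction. Let $\bar g$ be its fixed point, and put
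$$u=R\bar g,\qquad\tau=\frac a{1-a},\qquad b=\frac{a_1}{1-a},\qquad v=R(f-bu).$$
Then $f-\bar g=\tau u$, $f-J\bar g=u/(1-a)$, and $\|Rf\|\le(1+s\tau)\|u\|$.

Below, $o(\cdot)$ refers to $m\to\infty$ and is uniform in $J$, $f$ and $f^*$. For $l\ge1$ we have $\|g_l-\bar g\|\le\varrho^{m-l}\tau\|u\|$. Hence $g_0=f-bu+o(\|u\|)$. Moreover $\sum_{l\ge1}p_l\to b$, and $\sum_{l\ge1}p_l\varrho^{m-l}\le a_1m\varrho^{m-1}\to0$. By (2.1) and (1.5),
$$d=v+bu+o(\|u\|)$$
and
$$\langle f-f^*,d\rangle\ge\sum_{l=0}^mp_l\big(\langle f-g_l,Rg_l\rangle-\sigma\|Rg_l\|^2\big)=Q+o(\|u\|^2),$$
where
$$Q=b\langle u,v\rangle-\sigma\|v\|^2+b(\tau-\sigma)\|u\|^2.$$
By Lemma 2.2, it suffices to bound $2Q-\bar\lambda\|v+bu\|^2$ below by a fixed positive multiple of $\|u\|^2$.

In case (i), $b=\tau$ and $v=u$. The expression equals
$$(1+\tau)^2\big(2-(1-a)s/2-\bar\lambda\big)\|u\|^2.$$

In case (ii), $\sigma=0.35$, $\tau=0.29$ and $b=0.44$. Put $j=\big(J\bar g-J(\bar g-0.15u)\big)/0.15$, so that $v=0.85u+0.15j$. By (1.4), $1.7\langle j,u\rangle\le2.7\|j\|\|u\|-\|j\|^2$. Consequently
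$$\begin{aligned}Q&=0.094725\|u\|^2-0.02325\langle j,u\rangle-0.007875\|j\|^2\\&\ge0.094\|u\|^2-0.037\|j\|\|u\|+0.0058\|j\|^2\ \ge\ 0.03\|u\|^2.\end{aligned}$$
Since $\|j\|\le4.4\|u\|$, we have $\|v+bu\|\le2\|u\|$. The expression is therefore at least $0.02\|u\|^2$. □

For affine problems, slowly decreasing weights remove every restriction on $s$.

**Theorem 2.4.** *Let $s>2$ and $\bar\lambda=1$. There are a depth $m$ and weights $a_1,\dots,a_m\in(0,1)$, depending only on $s$, with the following property. If $\mathbb F$ is affine, the graph of $\mathbb G$ is an affine subspace, and (2.2) holds, then $\{f^k\}$ converges weakly to a point of $\Psi$.*

*Proof.* We verify (2.3). Translate $f^*$ to the origin, so that $J$ is linear. Fix $a\in(1-2/s,1)$, and put $\kappa_0=1-(1-a)s/4>1/2$.

Since $J\oplus J\in\mathcal J_s$, inequality (1.4) holds in the complexification of $\mathcal H$, with the real part of the inner product. For $z\notin\Omega_s$ and a unit vector $h$, the vector $j=zh$ violates (1.4) strictly. Hence $z-J$ is bounded below, uniformly in $J$ and in $z$ on compact subsets of $\mathbb C\setminus\Omega_s$. This set is connected and unbounded, so it lies in the resolvent set.

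Fix $t\in(1,1/a)$ and the contour $\mathcal C=t\,\partial\Omega_s$. Cauchy's formula gives, for every polynomial $W$,
$$\|W(J)\|\le C\max_{\mathcal C}|W|,\tag{2.4}$$
with $C$ independent of $J$.

Put $D=(I-J)(I-aJ)^{-1}$. If $f=(I-aJ)y$, then $Df=Ry$ and $f=(1-a)y+aRy$. By (1.5), $\langle f,Df\rangle\ge\kappa_0\|Df\|^2$. This says that $\|I-2\kappa_0D\|\le1$, so the same inequality holds for $D^*$. Thus
$$\|D\|\le1/\kappa_0,\qquad\kappa_0\|Df\|\|D^*f\|\le\langle f,Df\rangle.\tag{2.5}$$

Choose the weights so that $p_l=a^ll^{-\nu l}$ for $1\le l\le m$, where $\nu>0$. They lie in $(0,1)$. Define the polynomials
$$E(z)=(1-az)q(z),\qquad W(z)=(1-az)\frac{E(z)-E(1)}{1-z}.$$
Let $0<\varepsilon<1/4$. The compact set $a\mathcal C\cup\{a\}$ misses $[1,\infty)$. By Lemma 1.4 and (2.4), taking first $\nu$ small and then $m$ large gives $|E(1)-1|\le\varepsilon$ and $\|W(J)\|\le\varepsilon$, uniformly in $J$.

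By (2.1), $d=E(1)Df+DW(J)Df$. Hence (2.5) yields
$$\langle f,d\rangle\ge(1-3\varepsilon)\kappa_0\|Df\|^2,\qquad\|d\|\le(1+3\varepsilon)\|Df\|.$$
Finally $\|Rf\|=\|(I-aJ)Df\|\le s\|Df\|$. As $2\kappa_0>1$, inequality (2.3) holds for small $\varepsilon$. □

## 3. The Step Size Ceiling

From now on $\mathcal P=\mathcal H=\mathbb R^6$, which we identify with $\mathbb C^3$.

**Definition 3.1.** A *stationary scheme* is Algorithm 2.1 with a constant step and constant real parameters $\lambda,a_1,\dots,a_m,\theta_1,\dots,\theta_r$. It is *$s$-admissible* if, for every $J\in\mathcal J_s$ on $\mathbb R^6$ that has a fixed point and every initialization, $\{f^k\}$ converges to a fixed point of $J$.

No sign or size condition is placed on the parameters. An $s$-admissible scheme is also $s'$-admissible for $2\le s'\le s$.

**Lemma 3.2.** *Let $\rho>0$, $0\le\eta\le1$, and let $w_1,w_2,w_3$ be unimodular with $\rho\le\ell_s(w_i)-\eta$. Put $Z=\operatorname{diag}(\rho w_i)$. If $\phi:\mathbb C^3\to\mathbb C^3$ is $(\rho\eta/s)$-Lipschitz, then $Z+\phi\in\mathcal J_s$. Moreover, $zI\in\mathcal J_s$ for every $z\in\Omega_s$.*

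*Proof.* Put $b_i=1-\frac s2+(\frac s2-\eta)w_i$. Then $|b_i|\le s$ and $\operatorname{Re}(b_i/w_i)=\ell_s(w_i)-\eta\ge\rho$. So
$$\mathbb G=\operatorname{diag}\Big(\frac{b_i}{\rho w_i}-1\Big)$$
is maximal monotone, and $\|I+\mathbb G\|\le s/\rho$. Let $\mathbb F=I-(I+\mathbb G)(Z+\phi)$. The map
$$\tfrac s2I-\mathbb F=\big(\tfrac s2-\eta\big)\operatorname{diag}(w_i)+(I+\mathbb G)\phi$$
is $\frac s2$-Lipschitz, which means that $\mathbb F$ is $\frac1s$-cocoercive. With $\gamma=1$ we get $J=Z+\phi$.

The last assertion follows by taking $\eta=0$ and $\phi=0$ if $z\neq0$. If $z=0$, take for $\mathbb G$ the normal cone of $\{0\}$. □

**Lemma 3.3.** *For an $s$-admissible scheme put*
$$V(z)=(1-z)q(z),\qquad K(\zeta)=\zeta+(1-\zeta)\sum_{i=1}^r\theta_i\zeta^i.$$
*Then*
$$(1-\lambda V(z))K(\zeta)\ne1\qquad\text{for }z\in\Omega_s\setminus\{1\},\ |\zeta|\le1.\tag{3.1}$$
*Moreover, $\lambda>0$ and $V$ omits $(-\infty,0]$ on $\operatorname{int}\Omega_s$. On each compact subset of $\operatorname{int}\Omega_s$, $|q|$ has a bound that is independent of the scheme.*

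*Proof.* For $J=zI$ with $z\ne1$, the only fixed point is $0$, and $h^{k+1}=(1-\lambda V(z))f^k$ by (2.1). If (3.1) fails, then $\zeta\neq0$ and $K(\zeta)\neq0$. For any $y\ne0$, the sequences $h^k=\zeta^{-k}y$ and $f^k=\zeta^{-k-1}K(\zeta)y$ then form a run of the scheme that does not tend to $0$. This proves (3.1).

Since $K(0)=0$ and $K(1)=1$, the real polynomial $K$ takes every value in $(0,1]$ on $[0,1]$. So $\lambda V$ omits $(-\infty,0]$, and $V(0)=1$ gives $\lambda>0$. Thus $\sqrt V$ is holomorphic on $\operatorname{int}\Omega_s$, has positive real part, and equals $1$ at $0$. The family of all such functions is locally uniformly bounded. As $1\notin\operatorname{int}\Omega_s$, the bound on $q$ follows. □

We now prove the rigidity theorem.

**Theorem 3.4.** *Let $s>2$ and $1<c<s-1$. There is $C=C(s,c)$ such that every $s$-admissible stationary scheme, of any depth and with any number of inertial terms, satisfies*
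$$|a_1a_2\cdots a_l|\le Cc^{-l},\qquad1\le l\le m.$$

*Proof.* Fix $c_0\in(c,s-1)$. Since $\ell_s(-1)=s-1$, there are $\eta\in(0,1]$ and a closed arc $\Gamma$ of the unit circle around $-1$ on which $\ell_s\ge c_0+\eta$. By Lemma 3.3 there is $M$ such that
$$|q|\le M\quad\text{on }\{|z|\le\tfrac12\}\cup\{\rho w:0\le\rho\le c_0,\ w\in\Gamma\}.\tag{3.2}$$
All constants below are independent of the scheme. If some $a_l$ vanishes, the layers $l,\dots,m$ can be deleted. We therefore assume that all $a_l\ne0$.

Let $\psi(x)=x\log c_0-x^{0.95}$, and let $L$ maximize $|p_l|e^{\psi(l)}$ over $0\le l\le m$. It suffices to bound $L$. Indeed, $|p_L|\le2^LM$ by (3.2), and so
$$|p_l|\le(2c_0)^LM\,c_0^{-l}e^{l^{0.95}}.$$
We show that a large $L$ contradicts admissibility. The symbols $O$ and $o$ refer to $L\to\infty$.

**Step 1: The dominant layer.** Put $\rho=e^{\psi'(L)}$, which lies in $(1,c_0)$ for large $L$. Define
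$$t_l=\frac{p_l\rho^l}{p_L\rho^L}\quad(0\le l\le m),\qquad t_l=0\quad(l>m).$$
Then $t_L=1$ and $|t_l|\le e^{-\Delta(l)}\le1$, where $\Delta(l)=\psi(l)-\psi(L)-\psi'(L)(l-L)$.

We have $\psi''(x)=0.0475x^{-1.05}$, $\Delta(0)=0.05L^{0.95}$ and $\Delta(2L)\ge0.01L^{0.95}$. By convexity, $\Delta(l)\ge0.01L^{-0.05}(l-L)$ for $l\ge2L$. It follows that, for large $L$ and $0\le k\le L$,
$$|t_0|\le e^{-0.05L^{0.95}},\qquad|t_{L-k}|\le e^{-0.02L^{-1.05}k^2},\qquad\sum_l|t_l|\le\sum_l|t_l|^{1/2}\le3L.\tag{3.3}$$
Set
$$n=\lfloor L^{0.55}\rfloor,\qquad\varepsilon=e^{-L^{0.9}},\qquad\kappa=e^{-L^{0.01}}.$$

**Step 2: Separating layer $L$ from the $n$ layers computed after it.** For $0\le l\le m$ let
$$Y_l(w)=t_l^{-1}\sum_{j\ge0}t_{l+j}w^j.$$
These polynomials satisfy
$$Y_m=1,\qquad Y_{l-1}(w)=1+a_l\rho wY_l(w),\qquad Y_0(w)=q(\rho w).\tag{3.4}$$
For $1\le k\le n$ consider
$$W_k(w)=t_{L-k}\big(Y_{L-k}(w)-Y_L(w)\big)=\sum_{j\ge0}(t_{L-k+j}-t_{L-k}t_{L+j})w^j.$$
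By (3.3), $|W_k|\le6L$ on the unit circle. Its coefficient of $w^k$ is
$$1-t_{L-k}t_{L+k}\ge1-e^{-0.02L^{-1.05}}\ge L^{-2}.$$

Choose $w_1,w_2,w_3$ independently and uniformly on $\Gamma$. By Lemma 1.5, each event $|W_k(w_i)|<\varepsilon$ has probability $O(L^{-0.35})$. The probability that, for some $k\le n$, this happens for two different indices $i$ is $O(nL^{-0.7})=o(1)$.

Write $\mathbf Y_l=(Y_l(w_1),Y_l(w_2),Y_l(w_3))$, and let $\Pi_i:\mathbb C^3\to\mathbb C^2$ delete the $i$th coordinate. Since $|t_{L-k}|\le1$, with probability $1-o(1)$ we have
$$\|\Pi_i(\mathbf Y_{L-k}-\mathbf Y_L)\|\ge\varepsilon\qquad(1\le k\le n,\ i=1,2,3).\tag{3.5}$$

**Step 3: Excluding cancellation.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put
$$\chi_i(v)=\chi\big(\|\Pi_i(v-\mathbf Y_L)\|/\varepsilon\big),\qquad E_i(w)=\sum_{l=L}^mt_l\chi_i(\mathbf Y_l)w^{l-L}.$$
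The coefficients of $E_i$ do not depend on $w_i$. Also $E_i(0)=1$, and $|E_i|\le3L$ on the unit circle. Condition on the other two variables and apply Lemma 1.5 with $k=0$. The probability that $|E_i(w_i)|<\kappa$ is $O(L^{-0.01}\log L)=o(1)$.

For large $L$ we can therefore fix $w_1,w_2,w_3\in\Gamma$ that satisfy (3.5) and
$$|E_i(w_i)|\ge\kappa,\qquad i=1,2,3.\tag{3.6}$$

**Step 4: A family of nonlinear problems.** Let $Z=\operatorname{diag}(\rho w_i)$, $\mathbf 1=(1,1,1)$ and $Ay=Zy+\mathbf 1$. Put $\omega=2M|t_0|/\kappa$. By (3.3),
$$\omega/\varepsilon\le e^{-0.04L^{0.95}}\tag{3.7}$$
for large $L$. For $\xi$ in the polydisc $\mathcal D=\{\xi\in\mathbb C^3:\max_i|\xi_i|\le\omega\}$, define
$$J^{\xi}y=Ay+\big(\xi_i\chi_i(Ay)\big)_{i=1}^3.$$
The map $\phi=J^\xi-Z$ is bounded and has Lipschitz constant $O(\omega/\varepsilon)$. By Lemma 3.2, $J^\xi\in\mathcal J_s$ for large $L$. It has a fixed point, by Brouwer's theorem applied to $(I-Z)^{-1}\phi$. The origin is not a fixed point, because $J^\xi0=\mathbf 1+O(\omega)$.

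Run Step 1 of Algorithm 2.1 for $J^\xi$ from $f=0$, and put $v_l=Ag_l$. Then $v_m=\mathbf 1$ and
$$v_{l-1}=\mathbf 1+a_lZ\big(v_l+(\xi_i\chi_i(v_l))_i\big).$$
Subtract (3.4) and use $a_l\rho=t_l/t_{l-1}$. Downward induction on $l$ gives
$$t_lw_i^l\,(v_l-\mathbf Y_l)_i=\xi_i\sum_{j=l+1}^mt_jw_i^j\chi_i(v_j).\tag{3.8}$$
The case $l=0$ shows that
$$(J^\xi g_0)_i=q(\rho w_i)+\frac{\xi_i}{t_0}H_i(\xi),\qquad H_i(\xi):=\sum_{l=0}^mt_lw_i^l\chi_i(v_l).\tag{3.9}$$

**Step 5: A spurious fixed point.** At $\xi=0$ we have $v_l=\mathbf Y_l$. By (3.5), the terms of $H_i(0)$ with $L-n\le l<L$ vanish. Hence (3.3) gives
$$|H_i(0)-w_i^LE_i(w_i)|\le\sum_{l<L-n}|t_l|\le Le^{-0.02L^{0.05}}=o(\kappa).$$
By (3.8), $|t_l|\|v_l-\mathbf Y_l\|=O(L\omega)$, and $\chi_i$ has Lipschitz constant $O(1/\varepsilon)$. Using $\min\{x,y\}\le\sqrt{xy}$, (3.3) and (3.7), we obtain
$$|H_i(\xi)-H_i(0)|\le\sum_l\min\big\{|t_l|,\,O(L\omega/\varepsilon)\big\}=O\big(L^{3/2}\sqrt{\omega/\varepsilon}\big)=o(\kappa),$$
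uniformly on $\mathcal D$. With (3.6), this yields $|H_i|\ge\kappa/2$ on $\mathcal D$ for large $L$.

By (3.2) and the choice of $\omega$, the continuous map
$$\xi\mapsto\big(-t_0\,q(\rho w_i)/H_i(\xi)\big)_{i=1}^3$$
sends $\mathcal D$ into itself. Brouwer's theorem gives a fixed point $\xi$, and for this $\xi$ formula (3.9) reads $J^\xi g_0=0$.

The scheme for $J^\xi$, started with all initial points equal to $0$, therefore stays at $0$ forever. Since $0$ is not a fixed point of $J^\xi$, this contradicts admissibility. □

**Theorem 3.5.** *For every $r\ge0$ there is $S_r<\infty$ such that no stationary scheme with at most $r$ inertial terms is $s$-admissible for any $s>S_r$, whatever its depth and parameters. The least such constant satisfies $S_r\ge5.4$.*

*Proof.* The lower bound is Theorem 2.3(ii) with zero inertia.

Suppose that $s_n\to\infty$ and that, for each $n$, some scheme with at most $r$ inertial terms is $s_n$-admissible. Let $\lambda_n,V_n,K_n$ be its data from Lemma 3.3.

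**Step 1: The layers disappear in the limit.** For each $c>1$, Theorem 3.4 with $s=c+2$ applies to all large $n$. Hence a subsequence of $\{V_n\}$ converges locally uniformly on $\mathbb C$ to an entire function $V$, with $V(0)=1$ and $V(1)=0$. By Lemma 3.3 and Hurwitz's theorem, $V$ omits $(-\infty,0]$ on $\mathbb C\setminus[1,\infty)$.

Thus $x\mapsto\sqrt{V(1-x^2)}$ maps the right half-plane into itself and fixes $1$. The Schwarz lemma gives
$$|V(1-x^2)|^{1/2}\le\frac{|x+1|+|x-1|}{|x+1|-|x-1|}\le\frac{(1+|x|)^2}{\operatorname{Re}x}.$$
So the mean of $\log^+|V|$ over the circle $|z-1|=t$ is at most $\log t+O(1)$ as $t\to\infty$. An entire function with this property is a polynomial of degree at most one. Therefore $V(z)=1-z$.

**Step 2: The inertial terms cannot compensate.** By Rouché's theorem, every compact subset of $\mathbb C\setminus(-\infty,0]$ lies in $V_n(\operatorname{int}\Omega_{s_n})$ for all large $n$ in the subsequence. By (3.1), the rational function
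$$U_n=\frac1{\lambda_n}\Big(1-\frac1{K_n}\Big)$$
omits $V_n(\operatorname{int}\Omega_{s_n})$ on the closed unit disc.

The Möbius map $u\mapsto1/(1-u)$ takes $(-\infty,0]\cup\{\infty\}$ onto $[0,1]$. Hence, for large $n$, the function $\varphi_n=1/(1-U_n)$ maps the closed disc into any prescribed neighbourhood of $[0,1]$. In particular it has no pole there, and $\max_{|\zeta|=1}|\operatorname{Im}\varphi_n|\to0$.

But $\varphi_n$ has degree at most $r+1$, with $\varphi_n(0)=0$ and $\varphi_n(1)=1$. This contradicts Lemma 1.6. □

**Remark 3.6.** (i) The number $s-1$ in Theorem 3.4 is sharp for $2<s<3+\sqrt5$. Theorem 2.3(i) provides admissible schemes of every large depth with $p_l=a^l$ and $a$ arbitrarily close to $1/(s-1)$. So the conclusion fails for every $c>s-1$.

(ii) In the problems constructed for Theorem 3.4, $\mathbb G$ is linear and $\mathbb F$ is $C^\infty$. By (3.7), the nonlinear part of $\mathbb F$ has a Lipschitz constant that tends to zero as $L\to\infty$.

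(iii) Theorem 3.4 also holds in Ishikawa's original setting of Lipschitz pseudocontractions. Suppose a stationary scheme converges to a fixed point for every $\Lambda$-Lipschitz pseudocontraction of $\mathbb R^6$ that has one, where $\Lambda>1$. Then $|a_1\cdots a_l|\le C(\Lambda,c)c^{-l}$ for $1<c<\Lambda$. In the proof, replace $\Omega_s$ by $\{|z|\le\Lambda,\ \operatorname{Re}z\le1\}$, take $c<c_0<\Lambda$, and let $\Gamma$ be the left half of the unit circle. Then $Z+\phi$ is a $\Lambda$-Lipschitz pseudocontraction whenever $\phi$ has a small Lipschitz constant, which replaces Lemma 3.2.

## 4. Conclusions

Nesting the Ishikawa step of (1.3) enlarges the range of step sizes to at least $5.4\beta$ for general variational inclusions, and without limit for affine ones. For nonlinear problems, a stationary scheme that always converges at a step beyond $2\beta$ must give its deep layers geometrically small weight. As a result, the stationary double inertial algorithm has a finite ceiling $S_2\beta$ that no depth and no choice of parameters can raise.

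Our proof that $S_2$ is finite uses compactness and gives no numerical upper bound, so the value of $S_2$ remains open. The ceiling applies to any convergence theorem whose hypotheses allow a stationary scheme. It does not cover parameters that are required to vary with $k$, or methods that combine the values of $J$ in other ways.
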